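# Seeding Does Not Make k-means Predictable: PSPACE-Hardness from Every Pair of Data Points, and for k-means++ in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roughgarden and Wang proved that the outcome of the k-means method is PSPACE-hard to compute when an adversary picks the initial centers and both $k$ and the dimension are unbounded. They asked whether the hardness survives k-means++ seeding. We show that it does, and that for $k=2$ it survives every way of picking the centers among the data points. On our high-dimensional instances, all pairs of data points lead to the same final clustering, and it is PSPACE-hard to approximate its cost within some constant factor larger than one. For each fixed $k\ge3$, the same holds for all seedings whose cost is within an exponential factor of the optimum. When $k$ is part of the input, the outcome under k-means++ is PSPACE-hard to predict already in $\mathbb R^3$. Our points are distinct and unweighted, with rational coordinates of polynomial bit length.

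**Keywords and phrases** k-means, k-means++, seeding, PSPACE-complete

## 1 Introduction

The k-means method of Lloyd [7] clusters $n$ points of $\mathbb R^d$ by alternating two steps: it sends each point to the nearest of $k$ centers, and it moves each center to the mean of its points. Implementations usually start from a *seeding*, a choice of $k$ distinct data points as centers. Popular rules include uniform sampling, farthest-first traversal, and k-means++ [3], often with restarts.

Earlier work gives the following picture of the running time.

1. The method can take exponentially many iterations, even in the plane (Vattani [11]). Arthur and Vassilvitskii [2] gave the first superpolynomial bound and extended it to uniformly random seedings.
2. The number of iterations is polynomial when $k$ and $d$ are both fixed [5].
3. The smoothed running time is polynomial [1].

Roughgarden and Wang [10] showed that computing the final centers is PSPACE-hard. Thus, unless P = PSPACE, no shortcut reaches the same outcome in polynomial time. Manthey et al. [8] later proved related hardness results, for every $k\ge2$, for the different local search of Hartigan and Wong. In both papers the reduction supplies the starting state. This leaves the possibility that a sensible initialization avoids the hard runs, and the third open question of [10] asks whether k-means++ does.

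We show that for two clusters no seeding avoids them. For $k=2$, the following theorem therefore covers all the rules above, with any number of restarts, and even exhaustive search over seedings.

▶ **Theorem 1.** *There is a constant $\gamma>0$ such that, for every language $L$ in PSPACE, a polynomial-time algorithm maps each input $\omega$ to a set $\mathcal X$ of $n$ rational unit vectors in polynomial dimension, two marked points of $\mathcal X$, and a number $\theta>0$ with the following properties. For $k=2$, all seedings of $\mathcal X$ lead to the same final clustering.*

- *If $\omega\in L$, the marked points end in the same cluster and the final cost is $\theta$.*
- *If $\omega\notin L$, they end in different clusters, the final cost is at least $(1+\gamma)\theta$, and every seeding takes $2^{\Omega(n)}$ iterations.*

▶ **Corollary 2.** *For each fixed $k\ge3$, Theorem 1 holds, without the unit-length property, for all seedings whose cost is at most $2^n$ times the optimum. The k-means++ rule produces such a seeding with probability $1-O(2^{-n})$.*

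For k-means++, we can fix the dimension instead of the number of clusters.

▶ **Theorem 3.** *For every language $L$ in PSPACE, a polynomial-time algorithm maps each input $\omega$ to a set $\mathcal X\subset\mathbb Q^3$, two marked points, and an integer $k\ge3$ with the following property. With probability at least $1-1/k$ over the k-means++ seeding, the method takes $2^{\Omega(k)}$ iterations and puts the marked points in the same final cluster if and only if $\omega\in L$.*

In particular, it is PSPACE-complete to distinguish whether two given points end together under k-means++ with probability at least $2/3$ or at most $1/3$. This holds for each fixed $k\ge2$ with $d$ unbounded, and for each fixed $d\ge3$ with $k$ unbounded.

## 2 Preliminaries

The cost of a set of centers is the sum of squared distances from the points to their nearest centers. The cost of a clustering uses the cluster means instead. The k-means++ rule draws its first center uniformly. It draws each later center with probability proportional to $D(x)^2$, where $D(x)$ is the distance from $x$ to the nearest center already drawn. The expected cost of this seeding is at most $8(\ln k+2)$ times the optimum [3].

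A run is *regular* if no point ever has two nearest centers and no cluster becomes empty. All runs promised above are regular, so conventions for these events do not matter. Membership in PSPACE is routine: means of data points have polynomial bit length, so we can simulate the seedings one at a time and add their probabilities to sufficient precision.

We reduce from a cellular automaton. Let $\Sigma$ be a finite alphabet containing two symbols $\#$ and $\checkmark$, and let $f:\Sigma^3\to\Sigma$. Cells $1,\dots,q$ start with a word $\omega\in\Sigma^q$, and cells $0$ and $q+1$ always hold $\#$. In each step, every cell $i\in\{1,\dots,q\}$ is replaced by $f$ applied to cells $i-1,i,i+1$. The word is *accepted* if cell $q$ ever holds $\checkmark$. If this happens, it happens within $|\Sigma|^q$ steps.

▶ **Lemma 4** (standard). *For some fixed $\Sigma$ and $f$, deciding acceptance is PSPACE-complete.*

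To see this, encode the configurations of a one-tape, linear-space machine for a PSPACE-complete language that accepts on its last cell. We fix these $\Sigma$ and $f$, and prove our theorems for the language of accepted words.

## 3 Reduction Sketch

### Encoding the Computation

Both reductions simulate a threshold system $s\mapsto\operatorname{sign}(Gs+b)$. Orponen [9] showed that symmetric threshold systems capture polynomial space, using a counter of Goles and Olivos [4] and decreasing weights to direct signals. We use the same two ideas. However, our matrix must be a Gram matrix, so every unit strongly reinforces its own state.

We handle this with *latches*. A strong signal can reset a latch or hold it almost exactly at its threshold, where a weak signal suffices to set it. As in [2, 10, 11], each level of our counter runs the next level twice.

A bit of the system is stored in two nearby points on opposite sides of a cluster boundary. Flipping the bit swaps the points. This preserves the cluster sizes and moves the centers only slightly. In $\mathbb R^3$, the centers can therefore stay next to large groups of anchor points, which k-means++ finds with high probability.

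### Erasing the Seeding

For Theorem 1, the data consist of antipodal pairs of unit vectors. Every seeding then produces two antipodal clusters, and the run is itself a threshold system.

Most of the points form a *funnel*, a chain of eight blocks in which each block copies its predecessor. We arrange that no seeding makes the first seven blocks agree. A disagreement must then travel down the chain. At the last two blocks, it first erases the bits of the simulated system and then loads their intended initial values.

## 4 Formal Reduction Proof

### Latch Networks

A *latch network* is an ordered list of Boolean units, all updated simultaneously. Each unit has a *guard*, a possibly empty conjunction of literals of distinct earlier units. There are two kinds of unit.

- A *gate* takes the value of its guard.
- A *latch* also has *sources*, which may be any other units. Its next value is 1 exactly when its guard holds and either the latch or one of its sources is on.

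The network has *width* $B$ if each unit refers only to units at most $B$ places away.

▶ **Lemma 5.** *For a constant $B$, one can build from $\omega\in\Sigma^q$, in polynomial time, a latch network of width $B$ with $\Theta(q)$ units, an initial state, and a latch $\mathsf{out}$. This latch starts off, never switches off, and switches on if and only if $\omega$ is accepted. The state of the network changes at least $2^q$ times.*

The next two gadgets prove the lemma.

### Clock Gadget

Let $h=q\lceil\log_2|\Sigma|\rceil$. All clock units start off, and we regard them as off at negative times. The first unit is a gate $\mathsf{go}_0$ with empty guard. Levels $\ell=1,\dots,h$ follow. Level $\ell$ has the six units below, in this order. Each has $\mathsf{go}_{\ell-1}$ in its guard.

| Unit | Kind | Rest of guard | Source |
|---|---|---|---|
| $\mathsf{half}_\ell$ | latch | none | $\mathsf{done}_{\ell+1}$ |
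| $\mathsf a_\ell$ | gate | $\mathsf{half}_\ell$ | |
| $\mathsf b_\ell$ | gate | $\mathsf a_\ell$ | |
| $\mathsf{stop}_\ell$ | gate | $\mathsf{half}_\ell\wedge\neg\mathsf b_\ell$ | |
| $\mathsf{go}_\ell$ | gate | $\neg\mathsf{stop}_\ell$ | |
| $\mathsf{done}_\ell$ | latch | $\mathsf b_\ell\wedge\mathsf{go}_\ell$ | $\mathsf{done}_{\ell+1}$ |

Level $h+1$ has gates $\mathsf{wait}_1,\dots,\mathsf{wait}_8$. The first has guard $\mathsf{go}_h$, and the others have guard $\mathsf{go}_h\wedge\mathsf{wait}_{j-1}$. We set $\mathsf{done}_{h+1}=\mathsf{wait}_8$. A last gate $p_0$ has guard $\mathsf{wait}_7\wedge\neg\mathsf{wait}_8$.

A *pulse* is a time at which $p_0$ is on. A pulse at time $t+1$ means that $\mathsf{go}_h$ was off at $t-8$ and on at $t-7,\dots,t-1$. Hence pulses are at least eight steps apart.

Level $\ell$ is *called* at time $t$ if $\mathsf{go}_{\ell-1}$ is off at $t-2$ and $t-1$ and on at $t$. All units of the level are then off at $t-1$ and $t$. We claim that, if $\mathsf{go}_{\ell-1}$ is left on, then $\mathsf{done}_\ell$ first turns on at some time $t'>t$, with at least $2^{h+1-\ell}$ pulses in $(t,t']$.

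For $\ell=h+1$, the time $t'=t+8$ is itself a pulse. For $\ell\le h$ we use downward induction. The gate $\mathsf{go}_\ell$ is off at $t-1$ and $t$. So $\mathsf{done}_{\ell+1}$ is off at $t$ and $t+1$, and level $\ell+1$ is called at $t+1$. Nothing further changes in level $\ell$ until this call finishes and sets $\mathsf{half}_\ell$, say at time $\tau$.

Then $\mathsf{go}_\ell$ is off exactly at $\tau+2$ and $\tau+3$, so level $\ell+1$ is called again at $\tau+4$. The guard of $\mathsf{done}_\ell$ first holds at $\tau+4$, when $\mathsf{done}_{\ell+1}$ has been cleared. Thus $\mathsf{done}_\ell$ turns on one step after the second call finishes, which proves the claim.

Level 1 is called at time 1, so there are at least $2^h\ge|\Sigma|^q$ pulses.

### Tape Gadget

Add gates $p_1,\dots,p_{q+3}$, each copying its predecessor. For each cell $i$ and symbol $a$, add two latches.

- $V_{i,a}$ has guard $\neg p_i$. For each triple with $f(b,c,d)=a$, it has a source gate with guard $p_{i+1}\wedge U_{i-1,b}\wedge U_{i,c}\wedge U_{i+1,d}$. For cells $0$ and $q+1$ we allow only $\#$ and omit the literal.
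- $U_{i,a}$ has guard $\neg p_{i+2}$ and one source gate, with guard $p_{i+3}\wedge V_{i,a}$.

List $p_1,p_2,p_3$ first. Then, for $i=1,\dots,q+1$, list $p_{i+3}$, the latches of cell $i$, and the source gates of cell $i-1$, omitting those that do not exist. End with the latch $\mathsf{out}$, which has empty guard and source $U_{q,\checkmark}$. Guards refer only to earlier units, and the width is constant. Initially only the latches $U_{i,\omega_i}$ are on.

Suppose the $r$-th pulse occurs at time $t$. We show by induction that at times $t+i$, $t+i+1$ and $t+i+2$, exactly one latch $U_{i,a}$ is on, and that $a$ is the content of cell $i$ after $r-1$ steps. This is clear for $r=1$.

At time $t+i+1$, the latches $V_{i,\cdot}$ are off, and their source gates read the correct contents of cells $i-1,i,i+1$. So these latches hold the next symbol at $t+i+3$. The latches $U_{i,\cdot}$ are off at $t+i+3$ and hold that symbol from $t+i+5$. The next pulse occurs at some $t'\ge t+8$ and clears them only at $t'+i+3$. This completes the induction and the proof of Lemma 5. ◀

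### Wire Gadget

We now draw the network in $\mathbb R^3$. We use one periodic template containing every wire that a network of width $B$ could need. Up to translation the template is finite, so all its geometric parameters are constants.

Let $P_i=(4i,0,0)$ and $Q_i=(4i+1,0,0)$. The *central edge* $c_i$ goes from $P_i$ to $Q_i$. For $0<i-j\le B$, a *guard wire* goes from $Q_j$ to $P_i$. For $0<|i-j|\le B$, a *source wire* goes from $Q_j$ to $Q_i$.

Each wire consists of four segments with rational endpoints. The first and last are spokes of length less than 1 in the plane $x_3=0$. The middle two join the tips of the spokes to an apex above that plane. Spokes at a common point have distinct directions, toward smaller $x_1$ at $P_i$ and toward larger $x_1$ at $Q_i$.

Choose the tips and apexes periodically in $i$, but otherwise in general position. Then distinct wires meet only at their ends. With sufficiently high apexes, wires meet the closed ball with diameter $c_i$ only at $P_i$ and $Q_i$.

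Next, subdivide each wire segment into the same number of edges, at least four, so that:

**(D1)** The closed ball having an edge as its diameter contains no vertex besides the two ends of that edge.

To achieve this, give the first and last edge of every segment a common small length $\rho$. The ball of such an edge lies in the $\rho$-ball around the end of the segment, and touches its boundary only at the edge's other end. So these edges satisfy (D1). The rest of each segment has positive distance from all other segments, so any fine enough subdivision works there. Finally, slide the new vertices slightly along their segments to rational positions, which preserves (D1).

Direct the edges along their wires, and let $T-1$ be the number of edges in each wire. Two edges are *adjacent* if they share a vertex. We give every edge $e$ a nonzero rational vector $\mathbf n_e$ such that:

**(D2)** The vector $\mathbf n_e$ is orthogonal to $e$ and to all edges adjacent to $e$.

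**(D3)** The vectors of consecutive edges of a wire have negative inner product.

Write $\mathbf e_3=(0,0,1)$. Central edges get $\mathbf e_3$, first edges of wires get $-\mathbf e_3$, and last edges of source wires get $\mathbf e_3$. The last edge of a guard wire gets $-\mathbf e_3$ if it carries a positive literal and $\mathbf e_3$ if it carries a negated one. At each bend of a wire, the two edges get opposite vectors normal to both segments.

It remains to fill in the interior edges of each segment, within the plane normal to that segment. After negating every second vector, (D3) asks for consecutive angles below $90^\circ$. We have at least three steps in which to turn through at most $180^\circ$, so this is possible with rational vectors. We make these choices once for each type of wire, so only finitely many vectors occur.

### Encoding the Network

Keep the central edges and wires used by the network of Lemma 5. The resulting graph has $N=\Theta(q)$ edges and bounded degree. Assign ranks as follows.

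| Edge $e$ | Rank $r(e)$ |
|---|---|
| $c_i$ | $Ti$ |
| first edge of a wire leaving $Q_j$ | $Tj+1$ |
| $a$-th edge of a guard wire into $P_i$, $a\ge2$ | $T(i-1)+a$ |
| $a$-th edge of a source wire into $Q_i$, $a\ge2$ | $T(i+B)+a$ |

Ranks increase along each wire, and adjacent ranks differ by $O(1)$. For a large constant $K$, put $\lambda_e=K^{-2r(e)}$.

Associate with $e$ the vector that has $\lambda_e\mathbf n_e$ at the head of $e$, $-\lambda_e\mathbf n_e$ at its tail, and zero at all other vertices. Let $G$ be the Gram matrix of these vectors. Thus $G_{ee}=2\lambda_e^2|\mathbf n_e|^2$. For adjacent edges,
$$G_{ee'}=\pm\lambda_e\lambda_{e'}\langle\mathbf n_e,\mathbf n_{e'}\rangle,$$
with the minus sign when one edge enters their common vertex and the other leaves it. All other entries are zero. Let $*$ denote the central edge of $\mathsf{out}$.

▶ **Lemma 6.** *One can compute in polynomial time $b\in\mathbb Q^N$ and $s(0)\in\{\pm1\}^N$ such that $|(Gs+b)_e|=\Theta(\lambda_e^2)$ for all edges $e$ and all $s\in\{\pm1\}^N$, and such that the sequence $s(t+1)=\operatorname{sign}(Gs(t)+b)$ behaves as follows. It changes at least $2^q$ times. The coordinate $s_*$ starts at $-1$, never decreases, and reaches $+1$ if and only if $\omega$ is accepted.*

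**Proof.** We work with $z=(s+\mathbf 1)/2$ and choose functions $H_e(z)=(Gz)_e-\vartheta_e$. With $b=G\mathbf 1-2\vartheta$, we have $Gs+b=2H(z)$.

For a wire edge, let $\vartheta_e=K\lambda_e^2$. Its adjacent edges of smaller rank are:

- its predecessor, which is the central edge if $e$ is first on its wire;
- if $e$ is last on a source wire into $Q_i$, also $c_i$ and the edges leaving $Q_i$.

By our choice of signs, each of these has $G_{ee'}\ge cK^2\lambda_e^2$. The other entries of the row, including the diagonal, have total absolute value at most $C\lambda_e^2$. Here $c,C>0$ do not depend on $K$. For large $K$, therefore, $|H_e|\ge\lambda_e^2$, and $e$ turns on exactly when an adjacent edge of smaller rank is on.

For $e=c_i$, evaluate the guard of unit $i$ on the last edges of its guard wires. Let $A(z)$ count the violated literals. These edges have $G_{ee'}=\pm K^2\lambda_e^2$, with the sign of the literal. Every edge $e'$ at $Q_i$, including $e$, has $0<G_{ee'}\le2\lambda_e^2$. Let $\eta$ be half the least of these entries, and set
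$$H_e(z)=-K^2\lambda_e^2A(z)+\sum_{e'\text{ at }Q_i}G_{ee'}z_{e'}\pm\eta,$$
with plus for a gate and minus for a latch. For large $K$, the central edge of a gate turns on exactly when the guard holds. That of a latch turns on exactly when the guard holds and some edge at $Q_i$ is on. Since adjacent ranks differ by $O(1)$, we have $|H_e|=\Theta(\lambda_e^2)$ for all edges.

Let $Z_i(t)$ be the value of unit $i$ at step $t$ of the latch network. Initialize $c_i$ and all edges of wires leaving $Q_i$ to $Z_i(0)$. We claim that $c_i$ holds $Z_i(t)$ at times $T(t-1)+1,\dots,Tt$, for every $t\ge1$.

Assume the claim up to $t\ge0$, and consider the phase $Tt,\dots,Tt+T-1$. Wires copy their inputs, so the last edges of guard wires hold the values of step $t$ throughout the phase. The second-to-last edges of source wires do so one time step earlier. This settles gates, and latches whose guard fails. For a latch $i$ whose guard holds, there are two cases.

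- *The latch or a source is on at step $t$.* Then some edge at $Q_i$ is on at time $Tt$. So $c_i$ is on at $Tt+1$ and keeps itself on through $Tt+T$.
- *The latch and all its sources are off at step $t$.* If $t\ge1$, then $c_i$, the edges leaving $Q_i$, and the second-to-last edges of the source wires into $Q_i$ are off at time $Tt-1$. Hence every edge at $Q_i$ is off at time $Tt$. For $t=0$, this holds by initialization. These edges stay off during the phase, so $c_i$ is off through $Tt+T$.

The claim follows, and Lemma 5 gives the result. ◀

### Anchor Gadget

We can now prove Theorem 3. Let $k=\Theta(q)$ be the number of vertices of the graph, and let $W$ be a large constant multiple of $k^3$. Put $\beta=Gs(0)+b$.

For an edge $e$ from $a$ to $a'$, let $\mathbf d_e=a'-a$ and let $\mathbf m_e$ be its midpoint. Create two *edge points* $\mathbf m_e\pm\xi_e$, where
$$\xi_e=\lambda_e\mathbf n_e+\frac{\beta_e}{W|\mathbf d_e|^2}\,\mathbf d_e .$$
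There is one cluster for each vertex. In the clustering that *represents* $s$, the point $\mathbf m_e+s_e\xi_e$ belongs to the head of $e$, and $\mathbf m_e-s_e\xi_e$ belongs to the tail.

Each vertex $a$ also owns some permanent points. For every edge point $x$ that $s(0)$ gives to $a$, add $M$ counterweights at $a-(x-a)/M$, where $M$ is a large constant. (Counterbalancing points also appear in [10].) Then add *anchors* at $a$ until the cluster has $W$ points. We separate coincident points below.

In the clustering that represents $s$, the mean of cluster $a$ is $a+\Delta_a$, where
$$\Delta_a=\frac1W\sum_{e\text{ at }a}\pm\bigl(s_e-s_e(0)\bigr)\xi_e,$$
with plus for entering edges and minus for leaving ones.

For large $K$, $M$ and $W$, the permanent points are strictly nearest to their own center. By (D1), an edge point can go only to one of the two ends of its edge. The point $\mathbf m_e\pm\xi_e$ prefers the head exactly when
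$$\Bigl\langle\pm\xi_e-\tfrac12(\Delta_a+\Delta_{a'}),\ \mathbf d_e+\Delta_{a'}-\Delta_a\Bigr\rangle>0.\tag{1}$$
By (D2) and the definition of $G$,
$$\langle\xi_e,\mathbf d_e\rangle=\frac{\beta_e}W,\qquad \langle\lambda_e\mathbf n_e,\Delta_{a'}-\Delta_a\rangle=\frac{\bigl(G(s-s(0))\bigr)_e}{W}.$$

Every edge $e'$ at $a$ or $a'$ has $\lambda_{e'}=O(\lambda_e)$, $\beta_{e'}=O(\lambda_e^2)$ and $\mathbf n_{e'}\perp\mathbf d_e$. So $|\Delta_a|^2$ and $\langle\Delta_a,\mathbf d_e\rangle$ are $O(\lambda_e^2/W^2)$, and likewise for $a'$. The left side of (1) is therefore
$$\pm\frac{(Gs+b)_e}{W}+O\!\left(\frac{\lambda_e^2}{W^2}\right).$$
By Lemma 6, the first term dominates. The next clustering represents $\operatorname{sign}(Gs+b)$.

A seeding with one anchor from each vertex has exactly the centers of the clustering that represents $s(0)$. Its run is thus regular and follows $s(t)$, for at least $2^q=2^{\Omega(k)}$ iterations. Mark $\mathbf m_*+\xi_*$ and an anchor of the head of $*$. These points end together exactly when $\omega$ is accepted.

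To separate coincident points, move the permanent points of each cluster by distinct vectors that sum to zero and have length at most $\delta=2^{-\mathrm{poly}(q)}$. The means do not change. The seeds move by at most $\delta$, which for small enough $\delta$ does not change the first assignment.

It remains to analyze k-means++. Each vertex has $O(1)$ non-anchor points, all within distance $O(1)$ of it. So the first seed is an anchor with probability $1-O(1/W)$.

Suppose that the seeds so far are anchors of distinct vertices and that some vertex has no seed. Then $\Phi=\sum_aD(a)^2=\Omega(1)$. The anchors of unseeded vertices have total sampling weight $\Omega(W\Phi)$. All other points have total weight $O(\Phi+k+kW\delta^2)=O(k\Phi)$. Each draw therefore fails to pick an anchor of a new vertex with probability $O(k/W)$. The total failure probability is $O(k^2/W)\le1/k$. This proves Theorem 3. ◀

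### Two Antipodal Clusters

We turn to Theorem 1, whose instance we specify by its Gram matrix. The iteration in the next lemma is also the one Kwak [6] uses for $L_1$ principal components.

▶ **Lemma 7.** *Let $\Gamma$ be a rational positive definite $m\times m$ matrix with constant diagonal. One can compute in polynomial time rational unit vectors $\mathbf x_1,\dots,\mathbf x_m$ with Gram matrix $\Gamma/\Gamma_{11}$. Let $\mathcal X=\{\pm\mathbf x_i\}$, and identify $\pm\sigma\in\{\pm1\}^m$ with the clustering into $\{\sigma_i\mathbf x_i\}$ and $\{-\sigma_i\mathbf x_i\}$. Then the following hold, provided no sign is taken of zero.*

1. *The cost of $\sigma$ is $2m-2\sigma^\top\Gamma\sigma/(m\Gamma_{11})$.*
2. *The clustering after $\sigma$ is $\operatorname{sign}(\Gamma\sigma)$.*
3. *The first clustering of any seeding is $\operatorname{sign}(\Gamma_{\cdot i}+\kappa\Gamma_{\cdot j})$, where either $i\ne j$ and $\kappa=\pm1$, or $i=j$ and $\kappa=0$.*

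**Proof.** Factor $\Gamma/\Gamma_{11}=LDL^\top$ over $\mathbb Q$, with $D$ diagonal and positive. Write each entry $a/b$ of $D$ as $ab/b^2$ and expand $ab$ in binary. Every power of two is a square or a sum of two equal squares. So the entry is a sum of polynomially many rational squares, which yields the vectors.

If two centers $\mathbf c,\mathbf c'$ have equal length, a point $\mathbf x$ chooses between them by the sign of $\langle\mathbf x,\mathbf c-\mathbf c'\rangle$. This applies to any two data points, and to the two means $\pm\frac1m\sum_i\sigma_i\mathbf x_i$. The three statements follow. ◀

Our matrix depends on a small $\varepsilon>0$. Every quantity whose sign we use is a polynomial in $\varepsilon$ of constant degree. Its coefficients are rationals of polynomial bit length, uniformly over all sign vectors. Hence a single value $\varepsilon=2^{-\mathrm{poly}(N)}$ gives each such quantity the sign of its lowest nonzero coefficient. We write $O(\varepsilon^j)$ for terms divisible by $\varepsilon^j$.

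We first define a list of real *model vectors*. The matrix $\Gamma$ will be a small correction of their Gram matrix.

### Funnel Gadget

Take unit vectors $\mathbf y_0,\dots,\mathbf y_7,\mathbf o$ with the following inner products.

| Pair | Inner product |
|---|---|
| $\mathbf y_i,\mathbf y_{i+1}$ | $1/3$ |
| $\mathbf y_i,\mathbf y_j$ with $j\ge i+2$ | $-(20-i-j)\cdot10^{-10}$ |
| $\mathbf o,\mathbf y_j$ | $\nu_j\cdot10^{j-20}$ |

Here $\nu_0=\dots=\nu_5=\frac14$, $\nu_6=-2$ and $\nu_7=\frac12$. By strict diagonal dominance, such vectors exist and are linearly independent. Entries in the second row have absolute value between $8\cdot10^{-10}$ and $18\cdot10^{-10}$. Those in the third row are nonzero, with absolute value below $10^{-12}$.

For $j=0,\dots,7$, *block* $j$ consists of $w_j=2N\cdot10^{20-j}$ model vectors $x=\alpha_x\mathbf y_j$, where $\alpha_x=1+\varepsilon^5a_x$. The integers $a_x$ are distinct across the whole funnel, have size $O(N)$, and sum to zero in each block. Thus block $j$ sums to $w_j\mathbf y_j$. Put
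$$\mathbf S^*=\sum_jw_j\mathbf y_j .$$
Since $w_j\langle\mathbf o,\mathbf y_j\rangle=2N\nu_j$ and the $\nu_j$ sum to zero, $\mathbf o\perp\mathbf S^*$.

Let $\mathbf v=\mathbf S^*/|\mathbf S^*|^2$. Define $\mathbf u$ in the span of the nine vectors by
$$\langle\mathbf u,\mathbf o\rangle=0,\qquad\langle\mathbf u,\mathbf y_0\rangle=7/w_0,\qquad\langle\mathbf u,\mathbf y_j\rangle=-1/w_j\quad(1\le j\le7).$$
Then $\mathbf o$, $\mathbf u$ and $\mathbf v$ are pairwise orthogonal.

### Core Gadget

Take $G$, $b$ and $s(0)$ from Lemma 6, indexed by $1,\dots,N$. Scale $G$ and $b$ by a common positive factor so that every row of $G$ has absolute sum below 1. This does not change $s(t)$.

In new dimensions, take vectors $\mathbf g_i$ with Gram matrix $G$. In further dimensions, take pairwise orthogonal vectors $\mathbf f_i$ with $|\mathbf f_i|^2=1-G_{ii}$. The *core* consists of the $2N$ model vectors
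$$x_i^\pm=\mathbf o+\varepsilon^2\mathbf f_i\pm\bigl(\varepsilon^2\mathbf g_i+\varepsilon^3\,i\,s_i(0)\,\mathbf u+2\varepsilon^4b_i\mathbf v\bigr),$$
with one exception: in $x_*^-$, the coefficient of $\mathbf v$ is $+2\varepsilon^4$.

There are $m=2N+\sum_jw_j<2N\cdot1.12\cdot10^{20}$ model vectors. Their inner products are rational polynomials in $\varepsilon$ of degree at most 10. Number the unordered pairs of distinct model vectors by $E_{xx'}=1,2,\dots$, and define
$$\Gamma_{xx}=1+\varepsilon^4+\varepsilon^5,\qquad\Gamma_{xx'}=\langle x,x'\rangle+\varepsilon^{11}E_{xx'}\quad(x\neq x').$$

Core vectors have squared length $1+\varepsilon^4+O(\varepsilon^6)$, and funnel vectors have squared length $1+O(\varepsilon^5)$. So $\Gamma$ minus the Gram matrix has positive diagonal and is strictly diagonally dominant. Hence $\Gamma$ is positive definite, and Lemma 7 gives a set $\mathcal X$ of $n=2m=\Theta(q)$ distinct points. We mark the points corresponding to $x_*^+$ and $x_*^-$.

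For a sign vector $\sigma$, let $\mathbf S=\sum_x\sigma_xx$. We call $(\Gamma\sigma)_x$ the *field* at $x$. It equals $\langle x,\mathbf S\rangle+O(\varepsilon^5)$ on the core and $\langle x,\mathbf S\rangle+O(\varepsilon^4)$ on the funnel.

### Erasing the Seeding

Say that $\sigma$ has *pattern* $(\pi_0,\dots,\pi_7)$ if every vector of block $j$ has sign $\pi_j$, with at most two exceptions in the whole funnel.

▶ **Lemma 8.** *For every seeding, the first assignment has no ties and has a pattern in which $\pi_0,\dots,\pi_6$ are not all equal.*

**Proof.** By Lemma 7, the first assignment is $\operatorname{sign}(\Gamma_{\cdot x}+\kappa\Gamma_{\cdot x'})$. The coefficients of $\varepsilon^{11}$ show that the entries in each row of $\Gamma$ are nonzero and have distinct absolute values. So there are no ties.

Put $F_l=\langle\mathbf y_l,x+\kappa x'\rangle$, a polynomial of degree at most 5. A vector $y\ne x,x'$ of block $l$ receives the sign of $\alpha_yF_l+O(\varepsilon^{11})$. It therefore suffices to show that $F_0,\dots,F_7$ are nonzero and that both signs occur among $F_0,\dots,F_6$.

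Count the core as block 8. Exchanging $x$ and $x'$ changes at most the global sign, so assume that they lie in blocks $i\le j$ respectively.

*Case $i=j\le7$.* Here $F_l=(\alpha_x+\kappa\alpha_{x'})\langle\mathbf y_l,\mathbf y_i\rangle$, and both factors are nonzero. The second factor is positive at $l=\min(i,6)$ and negative at any $l\le6$ with $|l-i|\ge2$.

*Case $i=j=8$.* If $\kappa\neq-1$, the constant term of $F_l$ is $(1+\kappa)\langle\mathbf y_l,\mathbf o\rangle$. It is never zero, and it has opposite signs at $l=5$ and $l=6$. If $\kappa=-1$, then $F_l=c\,\varepsilon^3\langle\mathbf y_l,\mathbf u\rangle+O(\varepsilon^4)$ with $c\ne0$, because the core vectors have distinct coefficients of $\mathbf u$. This is never zero, and it has opposite signs at $l=0$ and $l=1$.

*Case $i<j$.* If $j=8$, the constant term of $F_l$ has the sign of $\langle\mathbf y_l,\mathbf y_i\rangle$, and we conclude as in the first case.

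If $j\le7$, the constant term is $\langle\mathbf y_l,\mathbf y_i\rangle+\kappa\langle\mathbf y_l,\mathbf y_j\rangle$. Where it vanishes, $F_l=(\alpha_x-\alpha_{x'})\langle\mathbf y_l,\mathbf y_i\rangle\ne0$. At $l=i\le6$, it is at least $2/3$. At most six indices lie within distance one of $i$ or $j$, so some $l\le6$ is at distance at least two from both. There the constant term is at most $(i-j)10^{-10}<0$. ◀

▶ **Lemma 9.** *If $\sigma$ has pattern $(\pi_0,\dots,\pi_7)$, then the next assignment has pattern $(\pi_0,\pi_0,\pi_1,\dots,\pi_6)$ with no exceptions, whatever the signs of the core.*

**Proof.** Consider the field at a vector of block $j$. Blocks at distance at least two contribute at most $18\cdot10^{-10}\sum_lw_l\le0.02\,w_7$ in absolute value. The exceptions and the core contribute at most $4+2N\cdot10^{-12}+O(\varepsilon)$. Together these terms are below $w_7/10$.

For $j\ge1$, block $j-1$ outweighs blocks $j$ and $j+1$ by at least $(\frac{10}3-1-\frac1{30})w_j>2w_j$. For $j=0$, block 0 outweighs block 1 by $\frac{29}{30}w_0$. ◀

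Say that $\sigma$ *encodes* $s\in\{\pm1\}^N$ if the whole funnel is positive and each $x_i^\pm$ has sign $\pm s_i$.

▶ **Lemma 10.** *From every seeding, the run reaches the encoding of $s(0)$ within eight assignments, without ties.*

**Proof.** Choose the global sign so that $\pi_0=+$. By Lemmas 8 and 9, one of the first six assignments has $\pi_0=\dots=\pi_5=+$ and $\pi_6=-$.

Until then, Lemma 9 excludes ties on the funnel. On the core, the coefficient of $\varepsilon^{11}$ in the field at $x$ is $\sum_{x'\ne x}\pm E_{xx'}$. We make this nonzero by adjusting the numbering $E$: double every label, then add 1 to the labels of one perfect matching, which exists because $m$ is even. The labels remain distinct and positive, which is all we used above, and every such sum is now odd. So no field ever vanishes.

*Erasing.* When $\pi_0=\dots=\pi_5=+$ and $\pi_6=-$, the blocks contribute $2N\sum_j\pi_j\nu_j\ge2N(\frac32+2-\frac12)=6N$ to the constant term of every core field. The core contributes at least $-2N$, and the exceptions at least $-4\cdot10^{-12}$. So in the next assignment the whole core is positive. By Lemma 9, blocks $0,\dots,6$ are then positive and block 7 is negative, with no exceptions.

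*Loading.* In that state,
$$\mathbf S=\mathbf S^*-2w_7\mathbf y_7+2N\mathbf o+2\varepsilon^2\sum_i\mathbf f_i+O(\varepsilon^4)\,\mathbf v .$$
Thus $\langle\mathbf o,\mathbf S\rangle=-4N\nu_7+2N=0$, while $\langle\mathbf u,\mathbf S\rangle=2$ and $\langle\mathbf g_i,\mathbf S\rangle=0$. The field at $x_i^\pm$ is $\pm2\varepsilon^3\,i\,s_i(0)+O(\varepsilon^4)$. By Lemma 9, the funnel becomes positive at the same time. The next assignment therefore encodes $s(0)$. ◀

### Reading the Output

Suppose that $\sigma$ encodes $s$. The terms $\mathbf o$ and $\mathbf f_i$ cancel within each pair, so
$$\mathbf S=\mathbf S^*+2\varepsilon^2\sum_is_i\mathbf g_i+O(\varepsilon^3)\,\mathbf u+O(\varepsilon^4)\,\mathbf v .$$
Hence $\langle\mathbf o,\mathbf S\rangle=0$ and $\langle\mathbf u,\mathbf S\rangle=O(\varepsilon^3)$. The field at $x_i^\pm$ is
$$\pm2\varepsilon^4(Gs+b)_i+O(\varepsilon^5),$$
except at $x_*^-$, where it is $2\varepsilon^4(1-(Gs)_*)+O(\varepsilon^5)>0$. The funnel stays positive by Lemma 9. So the run follows the encodings of $s(t)$ for as long as $s_*(t)=-1$.

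If $\omega$ is not accepted, this lasts until the method stops, after at least $2^q=2^{\Omega(n)}$ iterations. The marked points end apart, and the final sign vector has $\sigma^\top\Gamma\sigma=|\mathbf S^*|^2+O(\varepsilon)$.

If $\omega$ is accepted, then $x_*^+$ eventually turns positive while $x_*^-$ stays positive. All other pairs remain split, so $\mathbf S=\mathbf S^*+2\mathbf o+O(\varepsilon)$. Every core field is then $2+O(\varepsilon)$, and the next sign vector is all positive. This vector is a fixed point, since its core fields are $2N+O(\varepsilon)$. The marked points end together, and $\sigma^\top\Gamma\sigma=|\mathbf S^*|^2+4N^2+O(\varepsilon)$.

Let $\theta$ be the cost of the all-positive sign vector, which the reduction can compute. It satisfies $0<\theta\le2m$. By Lemma 7, the final cost in the rejecting case exceeds $\theta$ by at least $7N^2/m$. Since $7N^2/(2m^2)>10^{-41}$, we may take $\gamma=10^{-41}$. By Lemma 10, the final clustering does not depend on the seeding. This proves Theorem 1. ◀

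### More Clusters

To prove Corollary 2, let $n=|\mathcal X|+k-2$. Add $k-2$ outliers on a new coordinate axis, at positions $j\cdot2^n$ for $j=1,\dots,k-2$.

The optimum is at most $n$, since we can put centers at the origin and at the outliers. A seeding that misses an outlier costs at least $4^n>2^nn$. So every seeding within a factor $2^n$ of the optimum consists of all the outliers and two points of $\mathcal X$. The outliers remain singleton clusters of cost zero, and the other two centers behave as in Theorem 1.

By Markov's inequality and the guarantee of [3], k-means++ exceeds this factor with probability at most $8(\ln k+2)2^{-n}$. ◀

## 5 Conclusions

We have shown that the hardness found by Roughgarden and Wang [10] does not depend on adversarial seeding. Theorem 1 cannot be extended from seedings to all initial centers with regular runs unless NP = PSPACE. A stable clustering is its own outcome, so under such an extension a tie-free stable clustering of cost $\theta$ would certify membership in $L$.

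Three questions remain.

1. Is the outcome under k-means++ PSPACE-hard to predict for unweighted points in the plane? Property (D2) uses the third dimension at every bend of a wire.
2. For $k\ge3$, does hardness hold for every seeding, without the cost condition of Corollary 2?
3. What is the best gap in Theorem 1? We did not optimize $\gamma$, but $1+\gamma$ cannot exceed 2 unless P = PSPACE. Indeed, choosing a random point from each optimal cluster costs twice the optimum on average. So the cost of the cheapest seeding approximates the common final cost within a factor of 2.
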